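\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Bh}{\mathcal B_h}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\hyp}[1]{\ensuremath{(\mathcal H.#1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1.}}
\DeclareMathOperator{\Ran}{Ran}
\allowdisplaybreaks

\begin{document}

\title[Sharp controllability conditions]{Sharp controllability conditions for classes of fractional neutral equations with infinite delay driven by fractional Brownian motion}
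\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider neutral equations of order $\alpha\in(\frac12,1)$ with infinite delay and additive fractional noise of index $H>\frac12$. The semigroup is compact, analytic and exponentially stable, and the control operator is bounded. Lakhel obtained exact controllability, by controls that may anticipate the noise, from an invertibility hypothesis, which forces finite dimension, and a smallness hypothesis. For the same kind of controls we replace both by sharp conditions. The linear system reaches the largest possible space of terminal states if and only if a scale-invariant Hautus test holds. The systems whose drift and contractive neutral term have prescribed linear growth rates are all controllable on this space, with a common cost bound, if and only if one observability inequality holds. Under the Hautus test and for bounded neutral terms, the critical growth rate of the drift is at least an explicit constant, and tends to it as the control time tends to zero. We compute this rate for two coupled heat equations with one control.

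\medskip
\noindent\textbf{AMS Subject Classification:} 93B05, 35R11, 34K40, 60G22, 60H20.

\section{Introduction}

Fractional Brownian motion (fBm) with Hurst index $H>\frac12$ has stationary, positively correlated increments, and is a basic model of noise with long memory. Memory can also enter the dynamics itself, through a fractional time derivative or through a delay. When the delayed state appears under the derivative, the equation is called neutral.

A controllability theorem for such an equation should say which states can be reached, and how large the nonlinear terms may be. We study these two questions for
\begin{equation}\label{eq}
\left\{\begin{aligned}
&d\big[J^{1-\alpha}\big(x(t)-g(t,x_t)-\varphi(0)+g(0,\varphi)\big)\big]\\
&\qquad=[Ax(t)+f(t,x_t)+Bu(t)]\,dt+\sigma(t)\,dB^H(t),\qquad t\in[0,T],\\
&x_0=\varphi\in L^2(\Omega;\Bh).
\end{aligned}\right.
\end{equation}
Here $\frac12<\alpha<1$, $J^{1-\alpha}$ is the Riemann--Liouville integral, and $x_t(r)=x(t+r)$, $r\le0$, lies in a phase space $\Bh$. The operator $A$ generates a compact, exponentially stable analytic semigroup on a Hilbert space $X$, and $B\in\mathcal L(U,X)$.

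Lakhel \cite[Theorem 3.6]{L} obtained exact controllability of \eqref{eq} under two main hypotheses. His \hyp5 asks that the linear control-to-state map $W$ have a bounded right inverse on $X$. His \hyp6 asks that the growth rates of $f$ and $g$ be small in terms of that inverse. For later work on related systems see \cite{BM,KRA}. It is known that a hypothesis such as \hyp5 is incompatible with a compact semigroup in infinite dimension \cite{Tr,HO}. Lemma \ref{ops} shows that it forces $A$ to be bounded, even without compactness. Negative results on null controllability of fractional equations are given in \cite{CEM}.

We keep the other hypotheses of \cite{L}, some in weaker form, and replace these two by sharp ones. Up to the contribution of the noise, every terminal state lies in a space $Z$ that does not depend on $B$, $f$ or $g$. It equals $X$ in finite dimension, and $D((-A)^{1-1/(2\alpha)})$ for self-adjoint $A$. We prove the following.
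\begin{enumerate}
\item $W$ maps onto $Z$ if and only if $(A,B)$ passes a Hautus test in which $\alpha$ and $T$ do not appear (Theorem \ref{lin}).
\item Prescribe linear growth rates $a$ for $f$ and $b$ for the contractive term $g$. All systems with these rates are controllable on $Z$, with a common cost bound, if and only if an observability inequality holds. For $b=0$ the cost bound is automatic, and the inequality reduces to the Hautus test and a uniqueness property (Theorem \ref{main}).
\item Under the Hautus test, we find the small-time limit of the critical value of $a$ for $b=0$. No restriction on $a$ is needed exactly when $\ker B^*\cap D(A^*)=\{0\}$, and in that case we also find the critical value of $b$ for a common cost bound (Theorem \ref{expl}).
\end{enumerate}
As in \cite{L}, the controls may depend on the whole path of the noise, and $f$ is only continuous, so solutions need not be unique. Our coefficients act path by path. Remark \ref{compare} explains how the theorem of \cite{L} follows for such coefficients.

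Our Hautus test is modelled on that of Russell and Weiss \cite{RW}. For first-order equations, Haak and Schwenninger \cite{HS} recently proved that their test is sufficient for bounded analytic semigroups with lower square function estimates. Theorem \ref{lin} is a fractional, finite-time counterpart for bounded $B$. It needs no square function hypothesis, because the norm of $Z^*$ is itself a square function. Its proof combines the time windows of \cite{BZ,Mi} with McIntosh's comparison of square functions \cite{Mc}. The nonlinear argument follows the method of linearization and fixed point of \cite{FPZ}, and the passage from paths to random controls by measurable selection is also used in \cite{LW}. Sufficient conditions for the invariance of a reachable set go back to \cite{Se1}, and the distance to uncontrollability of a pair of matrices was computed in \cite{Ei}.

Section 2 fixes the notation and describes $Z$. Section 3 contains the controllability theorems and their proofs. Section 4 applies them to heat equations.

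\section{Preliminaries}

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space, and let $X,Y,U$ be real separable Hilbert spaces. Let $B^H$ be a $Y$-valued fBm with $H>\frac12$ and trace class covariance $Q$. We write $\mathcal L_2^0$ for the $Q$-Hilbert--Schmidt operators from $Y$ to $X$. The covariance formula for Wiener integrals and the Hardy--Littlewood--Sobolev inequality give, as in \cite{MMV},
\begin{equation}\label{wiener}
\E\Big\|\int_0^T\phi\,dB^H\Big\|^2\le C\|\phi\|^2_{L^{1/H}(0,T;\mathcal L^0_2)}
\end{equation}
for deterministic $\phi$.

Let $h\ge0$ be continuous on $(-\infty,0]$, with $l=\int_{-\infty}^0h<\infty$ and $\int_{-\infty}^rh>0$ for all $r\le0$. The phase space $\Bh$ is the separable Banach space of continuous $\psi:(-\infty,0]\to X$ with
\[
\|\psi\|=\int_{-\infty}^0h(r)\sup_{r\le s\le0}\|\psi(s)\|\,dr<\infty .
\]
If $x$ is continuous on $(-\infty,T]$ and $x_0\in\Bh$, then $t\mapsto x_t$ is continuous in $\Bh$, and
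\begin{equation}\label{phase}
l\|x(t)\|\le\|x_t\|\le\|x_0\|+l\sup_{0\le s\le t}\|x(s)\|.
\end{equation}
Let $\cE=\{w\in C([0,T];X):w(0)=0\}$, with the norm $\|\cdot\|_\infty$. Its elements are extended by zero to negative times. Its dual consists of the $X$-valued measures $\mu$ on $(0,T]$ with finite variation $|\mu|$. We put $\cU=L^2(0,T;U)$.

Throughout, $A$ generates an analytic, exponentially stable semigroup $S(t)$ that is compact for $t>0$. We put $X_\delta=D((-A)^\delta)$; see \cite{Pa}. Let $j_\rho(t)=t^{\rho-1}/\Gamma(\rho)$, so that $J^\rho$ is convolution with $j_\rho$. Let $\eta_\alpha$ be the probability density on $(0,\infty)$ with moments
\begin{equation}\label{mom}
\int_0^\infty r^s\eta_\alpha(r)\,dr=\frac{\Gamma(1+s)}{\Gamma(1+\alpha s)},\qquad\operatorname{Re}s>-1 .
\end{equation}
Following \cite{ZJ}, set
\[
T_\alpha(t)=\int_0^\infty\eta_\alpha(r)S(t^\alpha r)\,dr,\qquad
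k(t)=\alpha t^{\alpha-1}\int_0^\infty r\eta_\alpha(r)S(t^\alpha r)\,dr .
\]
Their Laplace transforms are $s^{\alpha-1}(s^\alpha-A)^{-1}$ and $(s^\alpha-A)^{-1}$. When $A$ is replaced by a scalar $-\lambda$, the kernel is $k_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$, where $E_{\alpha,\alpha}$ is the Mittag-Leffler function. By \eqref{mom} and the analyticity of $S$, the kernel $k$ is holomorphic in a sector around $(0,\infty)$, where
\begin{equation}\label{kest}
\|(-A)^\delta k(t)\|\le C|t|^{\alpha(1-\delta)-1},\qquad0\le\delta\le1 .
\end{equation}
Likewise $T_\alpha(T)\in\mathcal L(X,X_\delta)$ for $\delta<1$.

Put $\theta=1-\frac1{2\alpha}$, fix $\beta\in(\theta,1)$, and let $c_1=\|(-A)^{-\beta}\|$. For $F\in L^2(0,T;X)$ and $G\in\cE$ define
\[
KF=k*F,\qquad N_0G=-\big((-A)^{1-\beta}k\big)*G,\qquad NG=(-A)^{-\beta}G+N_0G,
\]
and put $Wu=(KBu)(T)$. The Laplace transform gives $k\xi=j_\alpha\xi+(j_\alpha*k)A\xi$ for $\xi\in D(A)$. Hence, for scalar $\varrho\in L^2(0,T)$ and $v\in D(A^*)$,
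\begin{align}
K\big(\varrho\,\xi-(J^\alpha\varrho)A\xi\big)&=(J^\alpha\varrho)\xi,\label{id1}\\
\ip v{KF}-J^\alpha\ip{A^*v}{KF}&=J^\alpha\ip vF.\label{id2}
\end{align}
Finally, let
\[
Z=\{(KF)(T):F\in L^2(0,T;X)\},
\]
with the quotient Hilbert norm. It is the trace space of maximal $L^2$-regularity (compare \cite{Za}), but we use only the facts proved below. We shall use Douglas' lemma \cite{Do}: for bounded Hilbert space operators with values in $X$, $\Ran P_1\subset\Ran P_2$ if and only if $\|P_1^*\xi\|\le C\|P_2^*\xi\|$ for all $\xi$.

\begin{lemma}\label{ops}
\begin{itemize}
\item[(i)] $K:L^2(0,T;X)\to\cE$ and $N_0:\cE\to\cE$ are compact.
\item[(ii)] $X_\delta\subset Z\subset X_{\delta'}$ continuously for $0<\delta'<\theta<\delta\le1$. The maps $T_\alpha(T):X\to Z$ and $G\mapsto(NG)(T):\cE\to Z$ are bounded. We have $Z=X$ if and only if $\dim X<\infty$. If $A$ is self-adjoint, then $Z=X_\theta$.
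\item[(iii)] Let $0\le a\in L^2(0,T)$ and $0\le c_1lb<1$. There are $\kappa<1$ and an equivalent norm $\|w\|_*=\sup_te^{-\lambda t}\|w(t)\|$ on $\cE$, depending on $a,b$ only through upper bounds for $\|a\|_{L^2}$ and $b$, with the following property. If $\|F(t)\|\le a(t)\|w_t\|$ and $\|G(t)\|\le b\|w_t\|$, then $\|KF+NG\|_*\le\kappa\|w\|_*$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The kernels $k$ and $(-A)^{1-\beta}k$ are norm continuous on $(0,T]$ and compact-valued. By \eqref{kest} they belong to $L^2$ and $L^1$, respectively. Approximate them in these norms by polynomials with finite-rank coefficients, and apply the Arzel\`a--Ascoli theorem.

(ii) The inclusion $Z\subset X_{\delta'}$ follows from \eqref{kest} and the Cauchy--Schwarz inequality. Taking $\varrho=1$ in \eqref{id1} gives $D(A)\subset Z$. For $\theta<\delta<1$, Fubini's theorem shows that $\int_0^\infty t^{\alpha(\delta-1)}k(t)\,dt$ is a positive multiple of $(-A)^{-\delta}$. The integral over $(0,T)$ maps $X$ into $Z$, because $t^{\alpha(\delta-1)}\in L^2(0,T)$. The integral over $(T,\infty)$ maps $X$ into $D(A)$, by \eqref{kest}. Thus $X_\delta\subset Z$, and the inclusions are continuous by the closed graph theorem.

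For $\theta<\delta<\beta$, both $T_\alpha(T)$ and $G\mapsto(NG)(T)$ are bounded into $X_\delta$. If $Z=X$, then $X_{\delta'}=X$, so $A$ is bounded, and compactness gives $\dim X<\infty$. The converse is clear. The self-adjoint case follows from Douglas' lemma and
$\int_0^Tk_\lambda^2=\lambda^{-2\theta}\int_0^{T\lambda^{1/\alpha}}k_1^2$, since $k_1\in L^2(0,\infty)$.

(iii) We have $\|w_t\|\le le^{\lambda t}\|w\|_*$. So we can take
\[
\kappa=c_1lb+l\|a\|_{L^2}\|e^{-\lambda t}k\|_{L^2}+lb\|e^{-\lambda t}(-A)^{1-\beta}k\|_{L^1}
\]
with $\lambda$ large.
\end{proof}

\begin{lemma}\label{noise}
Let $\sigma\in L^{2p}(0,T;\mathcal L^0_2)$ with $p>\frac1{2\alpha-1}$. Then
$z(t)=\int_0^tk(t-s)\sigma(s)\,dB^H(s)$ has a version in $L^2(\Omega;\cE)$. If also $p>\frac1{2H-1}$, or if $\dim X<\infty$, then $z(T)\in L^2(\Omega;Z)$.
\end{lemma}

\begin{proof}
Extend $k$ by zero to negative times, and let $p'$ be conjugate to $p$. By \eqref{wiener} and H\"older's inequality,
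\[
\E\|z(t+\varepsilon)-z(t)\|^2\le C\|k(\cdot+\varepsilon)-k\|^2_{L^{2p'}(-\varepsilon,T)}.
\]
We have $2p'(1-\alpha)<1$, $\|k(t)\|\le Ct^{\alpha-1}$ and $\|k'(t)\|\le Ct^{\alpha-2}$. So the right side is $O(\varepsilon^\rho)$ for some $\rho>0$. As $z$ is Gaussian, Kolmogorov's criterion gives the first assertion. If $p>\frac1{2H-1}$, choose $\delta\in(\theta,1)$ with $1-\alpha(1-\delta)<H-\frac1{2p}$. Then $(-A)^\delta k(T-\cdot)\sigma\in L^{1/H}$, so $z(T)\in L^2(\Omega;X_\delta)$. If $\dim X<\infty$, then $Z=X$.
\end{proof}

\section{Controllability Result}

We first give the hypotheses on the data.
\begin{itemize}
\item[\hyp1] $S(t)$ is analytic, exponentially stable, and compact for $t>0$.
\item[\hyp2] $f:[0,T]\times\Bh\to X$ is measurable in $t$ and continuous in $\psi$, and
$\|f(t,\psi)\|\le a(t)\|\psi\|+m(t)$ with nonnegative $a,m\in L^2(0,T)$.
\item[\hyp3] $(-A)^\beta g:[0,T]\times\Bh\to X$ is continuous, and
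\[
\|(-A)^\beta g(t,\psi)\|\le b\|\psi\|+m_0,\qquad\|g(t,\psi)-g(t,\psi')\|\le L_g\|\psi-\psi'\|,
\]
where $c_1lb<1$ and $lL_g<1$.
\item[\hyp4] $\sigma\in L^{2p}(0,T;\mathcal L_2^0)$ for some $p>\frac1{2\alpha-1}$.
\end{itemize}
Let $\cC(a,b)$ be the class of pairs $(f,g)$ that satisfy \hyp2 and \hyp3 with the given $a,b$ and with some $m,m_0,L_g$.

\begin{definition}
A mild solution of \eqref{eq} is a continuous process $x$ with $x_0=\varphi$ such that, almost surely, for all $t\in[0,T]$,
\begin{align*}
x(t)={}&T_\alpha(t)\big(\varphi(0)-g(0,\varphi)\big)+g(t,x_t)+\int_0^tAk(t-s)g(s,x_s)\,ds\\
&+\int_0^tk(t-s)\big[f(s,x_s)+Bu(s)\big]\,ds+z(t).
\end{align*}
\end{definition}

Let $\bar x$ equal $\varphi$ on $(-\infty,0]$ and $T_\alpha(t)\varphi(0)+z(t)$ on $[0,T]$. For $w\in\cE$ put
\[
F(w)(t)=f(t,\bar x_t+w_t),\qquad G(w)(t)=(-A)^\beta\big[g(t,\bar x_t+w_t)-g(0,\varphi)\big].
\]
We have $T_\alpha(t)=I+\int_0^tAk(s)\,ds$ on $X_\beta$. Hence $x=\bar x+w$ is a mild solution exactly when
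\begin{equation}\label{weq}
w=K\big(Bu+F(w)\big)+NG(w).
\end{equation}
By Lemma \ref{ops}, $x(T)-z(T)\in Z$ whatever the control. Thus, if $\dim X=\infty$, no such system can be steered to every point of $X$. The following notion allows the largest possible space of targets.

\begin{definition}
System \eqref{eq} is \emph{$Z$-controllable} if, for every $\varphi\in L^2(\Omega;\Bh)$ and every random $x_1$ with $x_1-z(T)\in L^2(\Omega;Z)$, there are $u\in L^2(\Omega;\cU)$ and a mild solution with $x(T)=x_1$ almost surely.
\end{definition}

By Lemma \ref{noise}, the targets include all points of $X$ if $\dim X<\infty$, and all points of $Z$ if $H\ge\alpha$.

To state the new hypotheses, let $(\zeta,\mu)\in Z^*\times\cE^*$. By Lemma \ref{ops} there are unique $q\in L^2(0,T;X)$ and $\nu\in\cE^*$ such that, for all $F$ and $G$,
\begin{equation}\label{dual}
\ip\zeta{y(T)}+\ip\mu y=\int_0^T\ip qF\,dt+\ip\nu G,\qquad y=KF+NG .
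\end{equation}
Thus $q$ is the adjoint state with terminal datum $\zeta$ and source $\mu$. We call the pair \emph{$(a,b)$-dominated} if
\begin{equation}\label{dom}
|\ip\mu w|\le\int_0^Ta(t)\|q(t)\|\,\|w_t\|\,dt+b\int_{(0,T]}\|w_t\|\,d|\nu|(t)\qquad(w\in\cE).
\end{equation}
The following conditions replace \hyp5 and \hyp6 of \cite{L}.
\begin{itemize}
\item[\hyp{5'}] There is $C$ such that, in the complexified spaces,
\[
\|v\|\le C\big(\|B^*v\|+|\lambda|^{-1}\|(\lambda-A^*)v\|\big)\qquad(v\in D(A^*),\ \lambda\in\mathbb C\setminus\{0\}).
\]
\item[\hyp{6'}] There is $C$ such that $\|\zeta\|_{Z^*}\le C\|B^*q\|_{\cU}$ for all $(a,b)$-dominated pairs.
\end{itemize}

\begin{theorem}\label{lin}
Under \hyp1, $\Ran W=Z$ if and only if \hyp{5'} holds.
\end{theorem}

\begin{theorem}\label{main}
Assume \hyp1 and \hyp4. Let $0\le a\in L^2(0,T)$ and $0\le c_1lb<1$. The following are equivalent.
\begin{itemize}
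\item[(A)] \hyp{6'} holds.
\item[(B)] System \eqref{eq} is $Z$-controllable for every $(f,g)\in\cC(a,b)$, and there is a constant $C$, independent of $f,g,\varphi,x_1$, such that one can achieve, almost surely,
\[
\|u\|_{\cU}+\sup_{0\le t\le T}\|x(t)\|\le CD,
\]
where $D=1+\|x_1-z(T)\|_Z+\|\varphi\|+\|z\|_\infty+\|m\|_{L^2}+m_0$.
\end{itemize}
If $b=0$, they are also equivalent to each of the following.
\begin{itemize}
\item[(C)] System \eqref{eq} is $Z$-controllable for every $(f,g)\in\cC(a,0)$.
\item[(D)] \hyp{5'} holds, and every $(a,0)$-dominated pair with $B^*q=0$ has $\zeta=0$.
\end{itemize}
\end{theorem}

The next theorem makes the criterion explicit. With $\inf\emptyset=\infty$, put
\begin{gather*}
\cV=\ker B^*\cap D(A^*),\\
d=\inf_{v\in\cV,\ \|v\|=1}\operatorname{dist}(A^*v,\cV),\qquad d_1=\inf_{v\in\cV,\ \|v\|=1}\|A^*v\|.
\end{gather*}

\begin{theorem}\label{expl}
Assume \hyp1, \hyp4 and \hyp{5'}.
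\begin{itemize}
\item[(i)] If $\cV=\{0\}$, then \hyp{6'} holds for every $a$ and every $b$ with $2c_1lb<1$. Whatever $\cV$ is, it fails when $2c_1lb>1$.
\item[(ii)] If $l\|a\|_\infty<d$, then \hyp{6'} holds for $(a,0)$. Whenever it holds for $(a,0)$, it holds for $(a,b)$ with $b$ small enough.
\item[(iii)] There is $a_*(T)\in(0,\infty]$ such that, for constant $a\ge0$, all systems in $\cC(a,0)$ are $Z$-controllable if and only if $a<a_*(T)$. Moreover,
\[
d\le l\,a_*(T)\le d_1,\qquad\lim_{T\to0}l\,a_*(T)=d .
\]
\item[(iv)] Let $\dim X<\infty$, and let $n$ be the least integer with $\sum_{i<n}\Ran A^iB=X$. If $n\ge2$, then $a_*(T)$ lies between two positive multiples of $T^{\alpha(n-2)}$ for small $T$.
\end{itemize}
\end{theorem}

\subsection{The linear system}

\begin{proof}[Proof of Theorem \ref{lin}]
We complexify, put $\cA=-A^*$, and write $k^*$ for the kernel built from the adjoint semigroup. By Douglas' lemma, $\Ran W=Z$ means that
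\begin{equation}\label{obs}
\|k^*\xi\|_{L^2(0,T)}\le C\|B^*k^*\xi\|_{L^2(0,T)}\qquad(\xi\in X).
\end{equation}
There are $\omega_0<\pi/2$ and $\lambda_0>0$ such that $\|(\lambda-\cA)^{-1}\|\le C/(1+|\lambda|)$ whenever $|\arg\lambda|\ge\omega_0$ or $|\lambda|\le\lambda_0$.

\step1 \emph{Necessity.}
Assume \eqref{obs}, and put $e=|\lambda|^{-1}\|(\lambda-\cA)v\|$. We must show that $\|v\|\le C(\|B^*v\|+e)$. By the resolvent bound we may suppose that $|\arg\lambda|<\omega_0$ and $R=|\lambda|>\lambda_0$. Let $P=\cA(R+\cA)^{-1}$ and $c=\lambda/(R+\lambda)$. Then $\frac12\le|c|\le1$ and $\|Pv-cv\|\le Ce$. The resolvent identity for the Laplace transforms gives
\[
k^*Pv-k_\lambda Pv=\big((k^*P)*k_\lambda\big)(\lambda-\cA)v .
\]
By \eqref{kest}, $\|k^*(t)P\|\le C\min(t^{\alpha-1},(Rt)^{-1})$, so its $L^2$ norm is at most $CR^{-\theta}$. Next, $|k_\lambda|\le k_{\operatorname{Re}\lambda}$ gives $\|k_\lambda\|_{L^1}\le C/R$. Finally, $|k_\lambda(t)|\ge t^{\alpha-1}/C$ when $Rt^\alpha$ is small, so $\|k_\lambda\|_{L^2(0,T)}\ge R^{-\theta}/C$. Together these estimates yield
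\[
\|k^*Pv-c\,k_\lambda v\|_{L^2(0,T)}\le Ce\,\|k_\lambda\|_{L^2(0,T)} .
\]
Apply \eqref{obs} to $\xi=Pv$ and divide by $\|k_\lambda\|_{L^2(0,T)}$.

\step2 \emph{Square functions.}
Now assume \hyp{5'}, and fix $\xi\ne0$. We use the holomorphic functional calculus \cite{Ha}. Let $\chi$ be holomorphic in the right half-plane, with power decay at $0$ and $\infty$ in every smaller sector. For $r,s\in\R$ put
\[
Q_\chi(r)=\chi(e^r\cA)\cA^{-\theta}\xi,\qquad
\widehat\chi(s)=\int_\R\chi(e^r)e^{-isr}\,dr,\qquad\Xi(s)=\cA^{is-\theta}\xi .
\]
The function $\Xi$ grows at most exponentially. Fubini's theorem in the Dunford integral shows that the Fourier transform of $Q_\chi$ is $\widehat\chi\,\Xi$. Hence, for $P=I$ and $P=B^*$,
\begin{equation}\label{planch}
\|PQ_\chi\|^2_{L^2(\R)}=\frac1{2\pi}\int_\R|\widehat\chi(s)|^2\|P\Xi(s)\|^2\,ds .
\end{equation}

Let $\Psi(\lambda)=\lambda^\theta E_{\alpha,\alpha}(-\lambda)$. Then $k^*(t)\xi=t^{-1/2}Q_\Psi(\alpha\log t)$, so
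\begin{equation}\label{kQ}
\|Pk^*\xi\|^2_{L^2(0,\infty)}=\alpha^{-1}\|PQ_\Psi\|^2_{L^2(\R)}.
\end{equation}
By \eqref{mom} and Stirling's formula,
\begin{equation}\label{mellin}
\widehat\Psi(s)=\frac{\alpha\,\Gamma(\theta-is)\Gamma(2-\theta+is)}{\Gamma(1+\alpha(1-\theta+is))},\qquad|\widehat\Psi(s)|\ge e^{-\pi|s|}/C .
\end{equation}

For $0<\varepsilon\le1$ and $y\in\R$, set
\[
\chi_y(\lambda)=\exp\Big(-\frac{(\log\lambda-iy)^2}{4\varepsilon}\Big),\qquad\text{so that}\quad\widehat\chi_y(s)=\sqrt{4\pi\varepsilon}\,e^{ys-\varepsilon s^2}.
\]
Let $R(y)=\|Q_{\chi_y}\|_{L^2}>0$. In Steps 2 and 3, constants are independent of $\xi$, and those written $C$ are also independent of $\varepsilon$. Since $\int_\R\chi_0(e^r)^2dr=\sqrt{2\pi\varepsilon}$, we have
\[
Q_\chi(r)=(2\pi\varepsilon)^{-1/2}\int_\R\chi(e^r\cA)\chi_0(e^{r'}\cA)\,Q_{\chi_0}(r')\,dr' .
\]
Put $|\chi|_1=\max_\pm\int_\R|\chi(e^{r\pm i\omega_0})|\,dr$. Integration along the rays $\arg\lambda=\pm\omega_0$ bounds the norm of the operator in the last integral by a function of $r-r'$ whose $L^1$ norm is at most $C|\chi|_1|\chi_0|_1$. Also $|\chi_y|_1\le\sqrt{4\pi\varepsilon}\,e^{(|y|+\omega_0)^2/(4\varepsilon)}$. Young's inequality therefore gives
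\begin{equation}\label{cmp}
\|Q_\Psi\|_{L^2}\le C_\varepsilon R(0),\qquad R(y)\le e^{C/\varepsilon}R(0)\quad(|y|\le2).
\end{equation}

\step3 \emph{Choice of a window.}
Let $\bar s(y)$ and $V(y)$ be the mean and the variance of the probability density proportional to $e^{2ys-2\varepsilon s^2}\|\Xi(s)\|^2$. By \eqref{planch}, $(\log R)''=2V$. Thus \eqref{cmp} gives
\[
2\int_{-2}^2(2-|y|)V(y)\,dy=\log\frac{R(2)R(-2)}{R(0)^2}\le\frac C\varepsilon .
\]
Choose $y\in[-1,1]$ with $V(y)\le C/\varepsilon$. Log-convexity gives $R(0)^2\le R(y)R(-y)$, and hence $R(0)\le e^{C/\varepsilon}R(y)$.

Put $\tau=y-2\varepsilon\bar s(y)$ and $\chi(\lambda)=(e^{-i\tau}\lambda-1)\chi_y(\lambda)$. Then
\[
\widehat\chi(s)=e^{-i\tau}\widehat\chi_y(s+i)-\widehat\chi_y(s)=\big(e^{\varepsilon-2i\varepsilon(s-\bar s(y))}-1\big)\widehat\chi_y(s).
\]
The factor in parentheses has modulus at most $2\varepsilon(1+|s-\bar s(y)|)$. So
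\[
\|Q_\chi\|_{L^2}^2\le8\varepsilon^2(1+V(y))R(y)^2\le C\varepsilon R(y)^2 .
\]
Apply \hyp{5'} with $v=Q_{\chi_y}(r)$ and $\lambda=-e^{-r+i\tau}$, and take $L^2$ norms in $r$. This gives
\[
R(y)\le C\|B^*Q_{\chi_y}\|_{L^2}+C\sqrt\varepsilon\,R(y).
\]
Fix $\varepsilon$, independently of $\xi$, so small that the last term can be absorbed. By \eqref{mellin}, $|\widehat\chi_y|\le C_\varepsilon|\widehat\Psi|$ uniformly for $|y|\le1$. Now \eqref{planch} and \eqref{cmp} give $\|Q_\Psi\|_{L^2}\le C_\varepsilon\|B^*Q_\Psi\|_{L^2}$. By \eqref{kQ}, this is \eqref{obs} on $(0,\infty)$.

\step4 \emph{Finite time.}
Suppose that $\|k^*\xi_n\|_{L^2(0,T)}=1$ and $\|B^*k^*\xi_n\|_{L^2(0,T)}\to0$. Since $D(A)\subset Z$, Douglas' lemma shows that $\cA^{-1}\xi_n$ is bounded. By \eqref{kest}, the holomorphic functions $B^*k^*(t)\xi_n$ are bounded by $C/|t|$ in a sector. A subsequence tends to zero almost everywhere on $(0,T)$, and hence everywhere in the sector by Vitali's theorem. By dominated convergence it tends to zero in $L^2(T,\infty)$. This contradicts Step 3.
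\end{proof}

\subsection{The nonlinear system}

Given $\nu\in\cE^*$ and $\varepsilon>0$, choose $e\in\cE$ with $\|e\|_\infty\le1$ and $\ip\nu e\ge\|\nu\|-\varepsilon$. The scalar measure $d|\nu|-\ip e{d\nu}$ is nonnegative, with mass at most $\varepsilon$. So for continuous $\varrho\ge0$,
\begin{equation}\label{polar}
\ip\nu{\varrho e}\ge\int\varrho\,d|\nu|-\varepsilon\|\varrho\|_\infty .
\end{equation}
We take $q/\|q\|$ to be zero where $q=0$.

\begin{lemma}\label{comp}
Assume \hyp1 and \hyp{5'}. Let $a_n\to a$ in $L^2$ and $b_n\to b$, with $c_1lb<1$. Suppose that \hyp{6'} fails for each $(a_n,b_n)$. Then there is a pair $(\zeta,\mu)$ with $\|\zeta\|=1$ and $B^*q=0$ such that:
\begin{itemize}
\item[(i)] if $b=0$, the pair is $(a,0)$-dominated;
\item[(ii)] if $q=0$, then $2c_1lb\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $(a_n,b_n)$-dominated pairs with $\|\zeta_n\|=1$ and $B^*q_n\to0$. Given $w\in\cE$, use \eqref{dual} with $F=a_n\|w_t\|q_n/\|q_n\|$ and $G=b_n\|w_t\|e$, where $e$ is chosen for $\nu_n$ as in \eqref{polar}. Let $\varepsilon\to0$. For large $n$, \eqref{dom} and Lemma \ref{ops} give $\|\mu_n\|_*\le C+\kappa\|\mu_n\|_*$ in the dual norm of $\|\cdot\|_*$. So $\mu_n$ and $\nu_n$ are bounded.

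Pass to a subsequence along which $\zeta_n\to\zeta$ weakly, $\mu_n\to\mu$ weakly$^*$, and $\|\mu_n\|\to\bar\mu\ge\|\mu\|$. Since $K$ is compact, $K^*\mu_n\to K^*\mu$ in $L^2$. Thus $W^*\zeta_n=B^*q_n-B^*K^*\mu_n$ converges in norm. By Theorem \ref{lin}, $W^*$ is bounded below on $Z^*$. Hence $\zeta_n\to\zeta$ and $q_n\to q$ in norm, with $\|\zeta\|=1$ and $B^*q=0$. Passing to the limit in \eqref{dom} proves (i).

Suppose that $q=0$. Then $\ip\zeta{y(T)}=-\ip\mu y$ for all $y\in\Ran K$, so $\mu\ne0$. By \eqref{id1} we may take $y=(t/T)^\alpha\xi$ with $\xi\in D(A)$. This gives $|\ip\zeta\xi|\le\bar\mu\|\xi\|$, which extends by density to $\xi\in X_\beta$.

The functionals $G\mapsto\ip{\zeta_n}{(N_0G)(T)}+\ip{\mu_n}{N_0G}$ converge in $\cE^*$, since $N_0$ is compact. If $G$ is continuous with values in $D(A)$, then $N_0G=-K(-A)^{1-\beta}G$, and the limit vanishes on $G$ because $q=0$. By density the limit is zero. The remaining part of $\ip{\nu_n}G$ is
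\[
\ip{\zeta_n}{(-A)^{-\beta}G(T)}+\ip{\mu_n}{(-A)^{-\beta}G}.
\]
Hence $\limsup\|\nu_n\|\le2c_1\bar\mu$. Finally, \eqref{dom} gives $\|\mu_n\|\le l\int a_n\|q_n\|+lb_n\|\nu_n\|$. Thus $0<\bar\mu\le2c_1lb\,\bar\mu$.
\end{proof}

We use Darbo's form of Krasnoselskii's theorem \cite{Da}: if the sum of a contraction and a continuous compact map sends a closed ball of a Banach space into itself, then it has a fixed point.

\begin{proof}[Proof of Theorem \ref{main}]
Assume (A). In Steps 1--3 the data $\varphi\in\Bh$, $z\in\cE$ and $x_1-z(T)\in Z$ are deterministic. We seek $(w,u)$ satisfying \eqref{weq} and
\[
w(T)=\xi:=x_1-z(T)-T_\alpha(T)\varphi(0)\in Z .
\]
By \eqref{phase}, there are nonnegative $\tilde m,\tilde m_0$ with $\|\tilde m\|_{L^2}+\tilde m_0\le CD$ such that
\[
\|F(w)(t)\|\le a(t)\|w_t\|+\tilde m(t),\qquad\|G(w)(t)\|\le b\|w_t\|+\tilde m_0 .
\]

\step1 \emph{Linearization.}
There is a norm continuous map $\psi\mapsto\ell_\psi$ from $\Bh$ to the unit ball of $\Bh^*$ with $\ell_\psi(\psi)\ge\|\psi\|-1$. Indeed, a norming functional of $\psi_0$ satisfies this inequality on the ball of radius $\frac12$ about $\psi_0$, and these functionals can be combined by a locally finite partition of unity. For $w,v\in\cE$ define
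\[
(L^1_wv)(t)=\frac{a(t)\,\ell_{w_t}(v_t)\,F(w)(t)}{a(t)\|w_t\|+\tilde m(t)+1},\qquad
(L^2_wv)(t)=\frac{b\,\ell_{w_t}(v_t)\,G(w)(t)}{b\|w_t\|+\tilde m_0+1}.
\]
Then
\begin{equation}\label{Lb}
\|(L_w^1v)(t)\|\le a(t)\|v_t\|,\qquad\|(L^2_wv)(t)\|\le b\|v_t\|.
\end{equation}
Moreover, pointwise in $t$,
\[
\|F(w)-L^1_ww\|\le a+\tilde m+1,\qquad\|G(w)-L^2_ww\|\le b+\tilde m_0+1 .
\]
If $w^n\to w$ in $\cE$, then $w^n_t\to w_t$ uniformly in $t$, and $\{w_t\}$ is compact. Hence $\ell_{w^n_t}$ and $G(w^n)$ converge uniformly, while $F(w^n)$ converges almost everywhere and in $L^2$. So $L^1_w\in\mathcal L(\cE,L^2)$ and $L^2_w\in\mathcal L(\cE)$ depend continuously on $w$ in norm.

Put
\[
\Lambda_w=KL^1_w+NL^2_w,\qquad\rho_w=KF(w)+NG(w)-\Lambda_ww .
\]
By Lemma \ref{ops}, $\|\Lambda_w\|_*\le\kappa$ and $\|\rho_w\|_\infty+\|\rho_w(T)\|_Z\le CD$. The operators $\Lambda^T_wv=(\Lambda_wv)(T)$ are uniformly bounded from $\cE$ to $Z$.

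\step2 \emph{The control.}
The solution of $v=KBu+\Lambda_wv+\rho_w$ has terminal value $W_wu+r_w$, where
\[
W_w=W+\Lambda^T_w(I-\Lambda_w)^{-1}KB,\qquad r_w=\rho_w(T)+\Lambda_w^T(I-\Lambda_w)^{-1}\rho_w .
\]
Given $\zeta\in Z^*$, let $\mu=(I-\Lambda_w^*)^{-1}(\Lambda_w^T)^*\zeta$. By \eqref{dual}, for all $v\in\cE$,
\[
\ip\mu v=\ip\zeta{(\Lambda_wv)(T)}+\ip\mu{\Lambda_wv}=\int_0^T\ip q{L^1_wv}\,dt+\ip\nu{L^2_wv}.
\]
So the pair is dominated, by \eqref{Lb}. Also $W_w^*\zeta=W^*\zeta+B^*K^*\mu=B^*q$. By (A), $W_w^*$ is bounded below uniformly in $w$. Identify $Z^*$ with $Z$ and define
\[
u(w)=W_w^*(W_wW_w^*)^{-1}(\xi-r_w).
\]
This control is continuous in $w$, and satisfies $\|u(w)\|\le CD$ and $W_wu(w)+r_w=\xi$.

\step3 \emph{The fixed point.}
Let $\Pi=\Pi_1+\Pi_2$, where
\[
\Pi_1w=(-A)^{-\beta}G(w),\qquad\Pi_2w=K\big(Bu(w)+F(w)\big)+N_0G(w).
\]
The map $\Pi_1$ is a contraction for $\|\cdot\|_*$, with constant $lL_g$. The map $\Pi_2$ is continuous and, by Lemma \ref{ops}, compact on bounded sets. Since $\Pi w=KBu(w)+\Lambda_ww+\rho_w$, we have $\|\Pi w\|_*\le\kappa\|w\|_*+CD$. So $\Pi$ has a fixed point $w$ in the ball of radius $CD/(1-\kappa)$. It solves \eqref{weq}. It also solves the linear equation of Step 2 with $u=u(w)$, so $w(T)=\xi$.

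\step4 \emph{Random data.}
Consider the set of tuples $(\varphi,z,x_1-z(T),w,u)$ that satisfy \eqref{weq}, the terminal condition and the bound in (B). It is closed in the Polish space $\Bh\times\cE\times Z\times\cE\times\cU$. By Step 3, it projects onto the product of the first three factors. The Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke} gives a universally measurable choice of $(w,u)$ as a function of the data. As $\mathbb P$ is complete, inserting the random data gives random variables. They are square integrable because $D\in L^2(\Omega)$. This proves (B).

\step5 \emph{Necessity.}
Let $(\zeta,\mu)$ be a dominated pair. Choose $e$ as in \eqref{polar}, and set
\[
f(t,\psi)=a(t)\|\psi\|\frac{q(t)}{\|q(t)\|},\qquad g(t,\psi)=b\|\psi\|(-A)^{-\beta}e(t).
\]
Then $(f,g)\in\cC(a,b)$, with $m=m_0=0$ and $L_g=c_1b$. Let $x=z+w$ be any mild solution with $\varphi=0$. Apply \eqref{dual} to \eqref{weq}, and use \eqref{polar}:
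\begin{align*}
\ip\zeta{w(T)}+\ip\mu w\ge{}&-\|B^*q\|\,\|u\|+\int_0^Ta\|q\|\,\|x_t\|\,dt\\
&+b\int\|x_t\|\,d|\nu|-\varepsilon bl\|x\|_\infty .
\end{align*}
Since $\|w_t\|\le\|x_t\|+l\|z\|_\infty$, inequality \eqref{dom} gives
\begin{equation}\label{half}
\ip\zeta{x(T)-z(T)}\ge-\|B^*q\|\,\|u\|-\varepsilon bl\|x\|_\infty-C'\|z\|_\infty ,
\end{equation}
where $C'$ depends only on the pair and on $a,b,l$.

Choose a unit vector $\xi_0\in Z$ with $\ip\zeta{\xi_0}=\|\zeta\|$. If (B) holds, apply it to the targets $x_1=z(T)-n\xi_0$, $n\in\mathbb N$. Divide \eqref{half} by $n$, and let first $n\to\infty$ and then $\varepsilon\to0$. We obtain $\|\zeta\|\le C\|B^*q\|$ with the constant of (B). This is (A).

\step6 \emph{The case $b=0$.}
Clearly (B) implies (C). Assume (C). Taking $f=g=0$ gives $\Ran W=Z$, and hence \hyp{5'}. Suppose that a dominated pair has $B^*q=0$ and $\zeta\ne0$. By \eqref{half}, the system of Step 5 cannot reach
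\[
x_1=z(T)-\|\zeta\|^{-1}(1+C'\|z\|_\infty)\,\xi_0 ,
\]
contrary to (C). So (D) holds. Finally, (D) implies (A) by Lemma \ref{comp}(i).
\end{proof}

\subsection{The critical constants}

\begin{proof}[Proof of Theorem \ref{expl}]
\leavevmode

\step1 \emph{Adjoint states with $B^*q=0$.}
We claim that such a state satisfies
\begin{equation}\label{poinc}
q=0\quad\text{if }\cV=\{0\},\qquad d\int_0^T\|q\|\,dt\le\|\mu\|\quad\text{otherwise}.
\end{equation}
Let $\varrho\in C_c^\infty(0,T)$, $\varrho_1=J^{1-\alpha}\varrho'$ and $\xi\in D(A)$. By \eqref{id1}, $\varrho\xi=K(\varrho_1\xi-\varrho A\xi)$. Inserting this in \eqref{dual} shows that $v_\varrho=\int\varrho q\,dt$ belongs to $D(A^*)$, with
\[
A^*v_\varrho=\int_0^T\varrho_1q\,dt-\int\varrho\,d\mu .
\]
Thus $v_\varrho\in\cV$. Taking mollifiers for $\varrho$, we find that $q(t)\in\overline\cV$ for almost every $t$. This settles the first case. It also shows that $\int\varrho_1q\,dt\in\overline\cV$, so in the second case
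\[
d\|v_\varrho\|\le\operatorname{dist}(A^*v_\varrho,\cV)\le\int|\varrho|\,d|\mu| .
\]
Apply this to the translates of a mollifier that are supported in $(0,T)$, integrate over the translates, and let the width tend to zero. This proves \eqref{poinc}.

\step2 \emph{Proof of (i).}
The first assertion follows from \eqref{poinc} and Lemma \ref{comp}(ii). For the second, compactness provides a unit vector $v$ with $\|(-A^*)^{-\beta}v\|=c_1$. Take $\zeta=\ip v\cdot\ne0$ and $\mu=-v\,\delta_{T-\varepsilon}$. Then
\[
q(t)=k^*(T-t)v-k^*(T-\varepsilon-t)v\,\mathbf 1_{\{t<T-\varepsilon\}}\longrightarrow0\quad\text{in }L^2\text{ as }\varepsilon\to0 .
\]
The measure $\nu$ is the sum of $(-A^*)^{-\beta}v\,(\delta_T-\delta_{T-\varepsilon})$ and an absolutely continuous measure. Hence
\[
b\int\|w_t\|\,d|\nu|\ge c_1b\Big(l+\int_{-\infty}^{-\varepsilon}h\Big)\|w(T-\varepsilon)\| .
\]
If $2c_1lb>1$, the pair is therefore dominated for small $\varepsilon$, and \hyp{6'} fails.

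\step3 \emph{Proof of (ii).}
An $(a,0)$-dominated pair satisfies $\|\mu\|\le l\|a\|_\infty\int\|q\|$. If $B^*q=0$ and $l\|a\|_\infty<d$, then \eqref{poinc} gives $q=0$. Hence $\mu=0$, and then $\zeta=0$. So (D) holds. By Lemma \ref{comp}(i), if \hyp{6'} holds for $(a,0)$, it holds for all nearby pairs of rates.

\step4 \emph{Proof of (iii).}
The constants $a\ge0$ for which \hyp{6'} holds with $b=0$ form an interval. It contains $0$ by Theorem \ref{lin}, and it is relatively open by Step 3. Write it as $[0,a_*(T))$. Theorem \ref{main} gives the stated equivalence, and Step 3 gives $la_*(T)\ge d$. For the upper bounds we may assume that $\cV\ne\{0\}$.

Take $v_0,\dots,v_r\in\cV$ with $v_0\ne0$, and put $v_{r+1}=0$. Apply $J^{i\alpha}$ to \eqref{id2} with $v=v_i$, evaluate at $T$, and sum over $i$. The result is \eqref{dual} for $G=0$, with $\zeta=\ip{v_0}\cdot$, $d\mu=\mu'(t)\,dt$, and
\[
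q(T-s)=\sum_{i=0}^rj_{(i+1)\alpha}(s)\,v_i,\qquad
\mu'(T-s)=\sum_{i=0}^rj_{(i+1)\alpha}(s)\,(v_{i+1}-A^*v_i).
\]
Here $B^*q=0$. By \eqref{phase}, the pair is $(a,0)$-dominated as soon as $\|\mu'\|\le la\|q\|$ pointwise. Therefore
\begin{equation}\label{upper}
la_*(T)\le\sup_{0<t<T}\frac{\|\mu'(t)\|}{\|q(t)\|}.
\end{equation}
Taking $r=0$ gives $la_*(T)\le d_1$. For $r=1$ and $\|v_0\|=1$, the right side is at most $\|v_1-A^*v_0\|+O(T^\alpha)$. Hence $\limsup_{T\to0}la_*(T)\le d$.

\step5 \emph{Proof of (iv).}
Choose $v\ne0$ with $B^*(A^*)^iv=0$ for $i\le n-2$. In \eqref{upper} take $r=n-2$ and $v_i=(A^*)^iv$. Only the last term of $\mu'$ remains, so $a_*(T)\le CT^{\alpha(n-2)}$ for small $T$.

For the lower bound, give $Z=X$ the norm of $X$. Let $W^\dagger$ be the right inverse of $W$ of least norm. For general $a,b$ put
\[
k_a=\sup_t\int_0^t\|k(t-s)\|a(s)\,ds,\qquad\tau=l(k_a+b\|N\|).
\]
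By \eqref{dual} and \eqref{dom}, a dominated pair satisfies $\|\mu\|\le\tau(\|\zeta\|+\|\mu\|)$. Also $\|B^*q\|\ge\|\zeta\|/\|W^\dagger\|-\|KB\|\,\|\mu\|$. Consequently,
\begin{equation}\label{small}
\tau\big(1+\|KB\|\,\|W^\dagger\|\big)<1\quad\Longrightarrow\quad\hyp{6'}.
\end{equation}
Now $k=\sum_{i\ge0}j_{(i+1)\alpha}A^i$, and the functions $j_{(i+1)\alpha}$ are linearly independent. Scaling, as in \cite{Se2}, gives for $T\le1$
\[
\|W^*\zeta\|\ge C^{-1}\sum_{i<n}T^{(i+1)\alpha-1/2}\|B^*(A^*)^i\zeta\|-CT^{(n+1)\alpha-1/2}\|\zeta\| .
\]
Thus $\|W^\dagger\|\le CT^{1/2-n\alpha}$ for small $T$. Also $\|KB\|\le CT^{\alpha-1/2}$, and $\tau\le CaT^\alpha$ for constant $a$ and $b=0$. So \eqref{small} applies when $a\le T^{\alpha(n-2)}/C$.
\end{proof}

\begin{remark}\label{compare}
Suppose that $f$ and $g$ act path by path and satisfy the hypotheses of \cite{L}, whose symbols $p,\vartheta,\gamma,M,M_g,M_b,M_w,M_{1-\beta}$ we borrow here. Then $\dim X<\infty$ by Lemma \ref{ops}, and $\beta>\frac1{2\alpha}>\theta$.

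The growth bounds of \cite{L} involve the mean-square norm of a random history. Apply them to $\psi\mathbf 1_{\Omega'}$, where $\mathbb P(\Omega')=\min(1,R/\|\psi\|^2)$, and take expectations. This gives
\[
\|f(t,\psi)\|^2\le p(t)\,R^{-1}\vartheta(R)\max(R,\|\psi\|^2)\qquad(R>0).
\]
So \hyp2 holds with $a=\sqrt{\gamma'p}$ for any $\gamma'>\gamma$. In \hyp3 we can take $b=\sqrt{M_g}$ and $L_g=c_1b$.

We read the constants of \hyp6 as they are used in the proof in \cite{L}. That is, $M_w$ bounds the control pointwise in time, so that $\|W^\dagger\|^2\le TM_w$, and $\int_0^t(t-s)^{2\alpha-2}p(s)\,ds$ is bounded by its value $I_p$ at $t=T$. Then \hyp6 reads
\[
24\,l^2(1+6\Theta)\big(\gamma M^2T\,\Gamma(\alpha)^{-2}I_p+M_gc_1^2+M_g\bar n^2\big)<1,
\]
where
\[
\Theta=\frac{M^2M_bM_wT^{2\alpha}}{(2\alpha-1)\Gamma(\alpha)^2},\qquad
\bar n^2=\frac{T^{2\alpha\beta}\alpha^2M_{1-\beta}^2\Gamma(1+\beta)^2}{(2\alpha\beta-1)\Gamma(1+\alpha\beta)^2}.
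\]
By the Cauchy--Schwarz inequality, $\|KB\|^2\|W^\dagger\|^2\le\Theta$, $\|N_0\|\le\bar n$ and $k_a^2\le\gamma'M^2T\Gamma(\alpha)^{-2}I_p$. So for $\gamma'$ near $\gamma$, the left side of the inequality in \eqref{small} is less than $\frac12$, and Theorem \ref{main} applies.
\end{remark}

\section{Example}

Take $h(r)=e^{2r}$, so that $l=\frac12$, and let $\sigma$ satisfy \hyp4. Let $\Delta$ be the Dirichlet Laplacian on $L^2(0,1)$, with eigenfunctions $e_n(y)=\sqrt2\sin(n\pi y)$. The operators $A$ below are self-adjoint, so $Z=D((-A)^{1-1/(2\alpha)})$.

For self-adjoint $A$, condition \hyp{5'} holds if $B^*$ is uniformly bounded below on the spectral subspaces of $-A$ for the intervals $[R,2R]$, $R>0$. Indeed, the part of $v$ with spectrum outside $[|\lambda|/\sqrt2,\sqrt2|\lambda|]$ has norm at most $C|\lambda|^{-1}\|(\lambda-A)v\|$.

\smallskip
\noindent\textbf{Two equations with one control.}
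Let $X=L^2(0,1)^2$, $U=L^2(0,1)$, and
\[
A=\begin{pmatrix}2\Delta&\Delta\\ \Delta&2\Delta\end{pmatrix},\qquad Bu=\begin{pmatrix}u\\0\end{pmatrix}.
\]
The eigenvectors of $-A$ are $(e_n,-e_n)$ and $(e_n,e_n)$, with eigenvalues $n^2\pi^2$ and $3n^2\pi^2$. For each $n$, an interval $[R,2R]$ contains at most one of these two. Hence $\|B^*v\|^2=\frac12\|v\|^2$ on its spectral subspace, and \hyp{5'} holds.

Here $\cV=\{0\}\times D(\Delta)$, and $d=\inf\|\Delta v\|/\|v\|=\pi^2$. So $a_*(T)\ge2\pi^2$. Conversely, take $g=0$ and
\[
f(t,\psi)=\big(0,\ \pi^2\ip{\psi_1(0)}{e_1}e_1\big),
\]
where $\psi_1$ is the first component of $\psi$. This pair lies in $\cC(2\pi^2,0)$. By \eqref{id2}, the $e_1$-coefficient of the second component of the state solves a scalar linear Volterra equation that involves neither $u$ nor the first component. That system is therefore not $Z$-controllable, and
\[
a_*(T)=2\pi^2\qquad\text{for all }T>0,\quad\alpha,H\in(\tfrac12,1).
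\]
For instance, let $f(t,\psi)=\int_{-\infty}^0e^{2r}f_0(\psi(r))\,dr$, where $f_0:\R^2\to\R^2$ is continuous and $|f_0(y)|\le a|y|+C$ with $a<2\pi^2$. Then the system is $Z$-controllable for every $g$ that satisfies \hyp3 with $b$ small enough.

\smallskip
\noindent\textbf{Controls of zero mean.}
Let $X=U=L^2(0,1)$, $A=\Delta$ and $Bu=u-\int_0^1u$. An interval $[R,2R]$ misses $\pi^2$ or $9\pi^2$, and $\ip1{e_n}^2=8/(n\pi)^2$ for odd $n$. Hence $\|B^*v\|^2\ge\frac8{9\pi^2}\|v\|^2$ on its spectral subspace, and \hyp{5'} holds. The kernel of $B^*$ consists of the constants, so the boundary condition gives $\cV=\{0\}$. Since $c_1=\pi^{-2\beta}$, the system is $Z$-controllable for every $T>0$, every $f$ satisfying \hyp2, and every $g$ satisfying \hyp3 with $b<\pi^{2\beta}$. No smallness of $f$ is required.

By contrast, the example in \cite{L} uses a control operator of rank one. Then $B^*e_n\to0$, so \hyp{5'} fails, and $W$ maps onto neither $X$ nor $Z$.

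\end{document}
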